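# Primal-dual approximation of multiobjective fractional programming problems at the convex rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much primal and dual information is needed to determine the whole efficient frontier of a multiobjective fractional problem up to a factor $1+\varepsilon$. The problem has $m\ge2$ objectives, each a quotient of a convex and a concave function, both positive and continuous on a compact convex set. Its frontier is in general non-convex, and the classical grid method uses $O(\varepsilon^{-(m-1)})$ solutions. We prove that, for fixed $m$ and fixed ranges of the ratios and denominators, three quantities have the exact worst-case order $\varepsilon^{-(m-1)/2}$, as they do for convex problems. They are the number of primal and dual solutions needed to enclose the frontier, the number of scalarized Dinkelbach problems a deterministic method has to solve, and the metric entropy of the class of all frontiers. For the first quantity we also determine the exact dependence on the ranges. No smoothness is assumed, and no bound depends on the number of variables.

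## 1 Introduction

Duality allows one to enclose the frontier of a convex multiobjective problem from two sides. Convex combinations of primal solutions give an inner approximation, and dual solutions give an outer one. For $m$ objectives and accuracy $\varepsilon$, the theorems of Dudley ([11]) and of Bronshtein and Ivanov ([8]) show that $O(\varepsilon^{-(m-1)/2})$ solutions suffice. Klamroth and Tind ([14]) and Ararat, Ulus and Umer ([1]) gave algorithms with this number of iterations. Bronshtein ([7]) proved that the metric entropy of a bounded class of convex sets is at most of the same order. Convex combinations with a relative error were studied by Diakonikolas and Yannakakis ([9]).

Without convexity one has the grid of Papadimitriou and Yannakakis ([17]). If the objectives take values in $[1,e^\rho]$, it uses $O((\rho/\varepsilon)^{m-1})$ solutions, and for general problems this cannot be improved (see [3]).

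Fractional problems lie between these two situations. Their frontiers are not convex, but the parametrization of Dinkelbach ([10]) attaches a convex problem to each vector of target ratios. Bector, Chandra and Singh ([4]) and Boţ, Chares and Wanka ([5]) obtained duality assertions in this way. Each of these assertions concerns one efficient solution, because the dual problem changes with the ratios of that solution. For linear ratios there are procedures for exploring the frontier, such as those of Kornbluth and Steuer ([15]) and of Stanojević and Stanojević ([19]). We know of no earlier bound for the whole frontier that improves the exponent of the grid.

We show that the dual solutions of [5], taken for finitely many parameters and used together, describe the frontier as economically as in the convex case. Let the ratios lie in $[1,e^\rho]$ and the denominators in $[1,e^\sigma]$, where $\rho\ge1$ and $\sigma\ge0$. For $0<\varepsilon\le1$ put

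$$N(\varepsilon)=\left(\frac{\rho}{\varepsilon}\min\left\{\rho+\sigma,\frac\rho\varepsilon\right\}\right)^{\frac{m-1}2},\qquad M(\varepsilon)=(\rho+\sigma)^{m-1}\left(\varepsilon^{-\frac{m-1}2}+\rho\right).$$

Under the assumptions of Section 2.1 we prove the following, up to factors depending only on $m$.

1. In the worst case exactly $N(\varepsilon)$ primal and dual solutions are needed to enclose the frontier within a factor $1+\varepsilon$ (Theorems 3.1 and 5.1).
2. An enclosure can be computed by solving $M(\varepsilon)$ scalarized Dinkelbach problems exactly. Every deterministic method based on these problems needs, in the worst case, a number of order $N(\varepsilon)$ (Theorems 4.1 and 5.1).
3. The metric entropy of the class of all frontiers lies between the orders $N(\varepsilon)$ and $M(\varepsilon)$ (Theorems 4.2 and 5.1).

For fixed $m,\rho,\sigma$ all three quantities thus have the order $\varepsilon^{-(m-1)/2}$ as $\varepsilon\to0$, with no logarithmic factor. The formula for $N(\varepsilon)$ also describes the passage from convex to general problems. Varying denominators cost only a constant factor while $\sigma\le\rho$, and the grid becomes optimal only when $\sigma$ reaches the order $\rho/\varepsilon$. In statements 2 and 3 we do not determine the exact dependence on $\rho$ and $\sigma$ in all ranges.

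The main idea is to choose the weights in the Dinkelbach problem in dependence on its own solution. The duality gaps between neighbouring solutions are then of second order, whatever the regularity of the frontier. This resembles the parametrization of monotone operators by Minty ([16]) and the projection argument in [11].

The material is organized as follows.

Section 2 introduces the primal problem, the dual feasible pairs and the approximations they generate.

Section 3 proves the upper bound for the number of solutions.

Section 4 presents the algorithm and derives the entropy bound from it.

Section 5 gives a family of linear fractional problems that yields all three lower bounds.

## 2 The primal problem and its approximations

### 2.1 The primal problem

Inequalities between vectors are meant componentwise, and $\|\cdot\|$ is the Euclidean norm. The symbol $C_m$ denotes positive constants depending only on $m$. Throughout, $m\ge2$, $\rho\ge1$, $\sigma\ge0$ and $0<\varepsilon\le1$. We consider

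$$(P)\qquad \text{v-}\min_{x\in\mathcal A}\ \Phi(x),\qquad \Phi(x)=\left[\frac{f_1(x)}{h_1(x)},\dots,\frac{f_m(x)}{h_m(x)}\right]^T.$$

Here $\mathcal A\subseteq\mathbb R^n$ is non-empty, convex and compact. The functions $f_i,h_i:\mathcal A\to\mathbb R$ are continuous and positive, each $f_i$ is convex and each $h_i$ is concave.

**Definition 2.1.** The class $\mathcal P(m,\rho,\sigma)$ consists of all such problems, with arbitrary $n$, for which

$$1\le\Phi_i(x)\le e^\rho,\qquad 1\le h_i(x)\le e^\sigma\qquad(x\in\mathcal A,\ i=1,\dots,m).$$

Multiplying the $f_i$ and $h_i$ by positive constants puts any problem $(P)$ into one of these classes and does not change relative errors. From now on $(P)\in\mathcal P(m,\rho,\sigma)$.

The set to be approximated is the *upper image* $\mathcal U=\Phi(\mathcal A)+\mathbb R^m_+$, whose minimal elements form the efficient frontier. It need not be convex. For $\mathcal A=[0,1]$ and $\Phi(x)=\left[\frac{1+3x}{1+x},\,2-x\right]^T$ it contains $(1,2)^T$ and $(2,1)^T$, but not their midpoint.

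**Definition 2.2.** An *upper set* is a non-empty set $\mathcal V\subseteq\operatorname{int}(\mathbb R^m_+)$ with $\mathcal V+\mathbb R^m_+=\mathcal V$. For two upper sets let

$$\operatorname{dist}(\mathcal V,\mathcal V')=\inf\{s\ge0:\ e^s\mathcal V\subseteq\mathcal V',\ e^s\mathcal V'\subseteq\mathcal V\}.$$

Consider the smallest number of upper sets such that every upper image from $\mathcal P(m,\rho,\sigma)$ has distance at most $\varepsilon$ from one of them. Its binary logarithm is the *metric entropy* $H(\varepsilon)$.

In logarithmic coordinates, dist is the Hausdorff distance for the maximum norm.

### 2.2 Dual feasible pairs and certificates

For $\mu\in\operatorname{int}(\mathbb R^m_+)$ and $\lambda\in\mathbb R^m_+\setminus\{0\}$ the scalarized Dinkelbach problem is the convex problem

$$(P_{\mu,\lambda})\qquad\min_{x\in\mathcal A}\ \sum_{i=1}^m\lambda_i\big(f_i(x)-\mu_ih_i(x)\big).$$

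**Definition 2.3.** The pair $(\mu,\lambda)$ is *dual feasible* if the optimal value of $(P_{\mu,\lambda})$ is non-negative.

In the setting of [5], with $\mathcal A=\{x:g(x)\le0\}$, positive weights and the constraint qualification used there, this means that the Fenchel-Lagrange dual attains a non-negative value ([5], Theorem 3.1). In other words, there are $u_i,v_i\in\mathbb R^n$ and $q\ge0$ with

$$\sum_{i=1}^m\lambda_i\big[f_i^*(u_i)+(-\mu_ih_i)^*(v_i)\big]+(q^Tg)^*\Big(-\sum_{i=1}^m\lambda_i(u_i+v_i)\Big)\le0 .$$

We refer to [6] for this type of duality. Our proofs use only Definition 2.3.

For a finite set $X\subseteq\mathcal A$, let $\mathcal I(X)$ be the set of all $a\in\mathbb R^m$ for which there are $\pi_x\ge0$ with $\sum_{x\in X}\pi_x=1$ and

$$\sum_{x\in X}\pi_x\big(f_i(x)-a_ih_i(x)\big)\le0,\qquad i=1,\dots,m.\tag{1}$$

For a finite set $\Lambda$ of dual feasible pairs consider the system

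$$a\in[1,e^\rho]^m,\quad d\in[1,e^\sigma]^m,\quad\sum_{i=1}^m\lambda_id_i(a_i-\mu_i)\ge0\ \text{ for all }(\mu,\lambda)\in\Lambda,\tag{2}$$

and put $\mathcal O(\Lambda)=\{a:\ (a,d)\text{ solves (2) for some }d\}+\mathbb R^m_+$. It is essential that the same vector $d$ has to serve for all pairs in $\Lambda$.

**Lemma 2.1** (Weak duality). *We have $\mathcal I(X)\subseteq\Phi(\operatorname{conv}X)+\mathbb R^m_+\subseteq\mathcal U\subseteq\mathcal O(\Lambda)$.*

*Proof.* If (1) holds, then $a_i>0$, so $f_i-a_ih_i$ is convex. Hence $\Phi(\sum_x\pi_xx)\le a$. For the last inclusion, note that $(a,d)=(\Phi(x),h(x))$ solves (2) for every $x\in\mathcal A$. □

**Definition 2.4.** The pair $(X,\Lambda)$ is an *$\varepsilon$-certificate* if $(1+\varepsilon)\mathcal O(\Lambda)\subseteq\mathcal I(X)$. Its *size* is $\max\{|X|,|\Lambda|\}$.

For an $\varepsilon$-certificate, both $\mathcal I(X)$ and $\mathcal O(\Lambda)$ have distance at most $\varepsilon$ from $\mathcal U$. Given any attainable vector of ratios, one finds a feasible point that attains it up to the factor $1+\varepsilon$ by solving the linear system (1).

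**Lemma 2.2.** *If $(X,\Lambda)$ is not an $\varepsilon$-certificate, then there are a solution $(a,d)$ of (2) and a vector $\ell\in\mathbb R^m_+\setminus\{0\}$ such that*

$$\sum_{i=1}^m\ell_i\big(f_i(x)-(1+\varepsilon)a_ih_i(x)\big)>0\qquad\text{for all }x\in X.\tag{3}$$

*Proof.* Since $\mathcal I(X)+\mathbb R^m_+=\mathcal I(X)$, there is a solution of (2) with $(1+\varepsilon)a\notin\mathcal I(X)$. If $X=\emptyset$, any $\ell$ will do. Otherwise the convex hull of the vectors $\big(f_i(x)-(1+\varepsilon)a_ih_i(x)\big)_{i=1}^m$, $x\in X$, does not meet $-\mathbb R^m_+$, and strict separation gives $\ell$. □

## 3 The size of a certificate

We begin with the inequality responsible for the square root.

**Lemma 3.1.** *Let $p\ge1$, $c\ge b\ge0$ and $a,\mu>0$. Then*

$$(ba^p-c\mu^p)(\mu-a)\le\frac{(\sqrt c-\sqrt b)^2}{p}\,a^{p+1}.$$

*Proof.* Put $t=\mu/a$ and $s=t^p$. The left-hand side equals $a^{p+1}(cs-b)(1-t)$, which is non-positive unless $t<1$ and $cs>b$. In that case

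$$1-t\le\ln\frac1t=\frac1p\ln\frac1s\le\frac{1-s}{ps}$$

and

$$\frac{(cs-b)(1-s)}s=c+b-cs-\frac bs\le c+b-2\sqrt{bc}.\qquad\square$$

The next lemma supplies primal and dual solutions to which this inequality applies. Its proof uses a symmetric game. For linear data, sums of skew-symmetric forms $f(x)h(x')-h(x)f(x')$ are known from the utility theory of Fishburn ([12]) and from the work of Aziz, Brandl and Brandt ([2]) on efficiency. We apply this construction to powers of the ratios.

**Lemma 3.2.** *Let $p\ge1$ and $c\in\operatorname{int}(\mathbb R^m_+)$. There is an efficient solution $x^c$ of $(P)$ such that the pair $(\mu^c,\lambda^c)$ given by*

$$\mu^c_i=\Phi_i(x^c),\qquad\lambda^c_i=c_i\,h_i(x^c)\,\Phi_i(x^c)^p,\qquad i=1,\dots,m,$$

*is dual feasible.*

*Proof.* The function $(\xi,\zeta)\mapsto\xi^{p+1}/\zeta^p$ is convex on $\operatorname{int}(\mathbb R^2_+)$, increasing in $\xi$ and decreasing in $\zeta$. Hence $F_i=f_i^{p+1}/h_i^p$ is convex. The function

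$$S(x,x')=\sum_{i=1}^mc_i\big(F_i(x)h_i(x')-h_i(x)F_i(x')\big)$$

is therefore continuous, convex in $x$ and concave in $x'$. By the minimax theorem ([18], Corollary 37.6.2) it has a saddle point $(x^c,\bar x)$ on $\mathcal A\times\mathcal A$. Thus $S(x^c,x)\le S(x^c,\bar x)\le S(\bar x,\bar x)=0$ for all $x\in\mathcal A$.

For $\xi,\zeta\in\operatorname{int}(\mathbb R^m_+)$ define

$$G(\xi,\zeta)=\sum_{i=1}^mc_i\left(h_i(x^c)\frac{\xi_i^{p+1}}{\zeta_i^p}-F_i(x^c)\zeta_i\right).$$

Then $G(f(x),h(x))=-S(x^c,x)\ge0$, with equality at $x=x^c$. Fix $x\in\mathcal A$ and let $x_\theta=(1-\theta)x^c+\theta x$ for $\theta\in[0,1]$. Since $G$ increases in $\xi$ and decreases in $\zeta$,

$$G\big((1-\theta)f(x^c)+\theta f(x),\,(1-\theta)h(x^c)+\theta h(x)\big)\ge G(f(x_\theta),h(x_\theta))\ge0.$$

The left-hand side vanishes at $\theta=0$, so its derivative there is non-negative. The partial derivatives of $G$ at $(f(x^c),h(x^c))$ are $(p+1)\lambda^c_i$ and $-(p+1)\lambda^c_i\mu^c_i$. Since $f_i(x^c)=\mu^c_ih_i(x^c)$, we obtain

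$$\sum_{i=1}^m\lambda^c_i\big(f_i(x)-\mu^c_ih_i(x)\big)\ge0.$$

This is dual feasibility. As all $\lambda^c_i$ are positive, it also shows that $\Phi(x)\le\mu^c$ implies $\Phi(x)=\mu^c$. □

For the rest of the paper let

$$p=\min\left\{1+\frac\sigma\rho,\ \frac1\varepsilon\right\},\qquad\text{so that}\qquad N(\varepsilon)=\left(\rho\sqrt{p/\varepsilon}\right)^{m-1}.\tag{4}$$

**Theorem 3.1.** *Every problem in $\mathcal P(m,\rho,\sigma)$ has an $\varepsilon$-certificate of size at most $C_mN(\varepsilon)$.*

*Proof.* *Case 1: $p=1+\sigma/\rho$.* Put

$$\delta=\tfrac12\sqrt{p\varepsilon}\le\tfrac12,\qquad\eta=\left(m\,e^{2\sigma+(p+1)\rho}\right)^{-1/2},\qquad r_j=(1+\eta)(1+\delta)^{-j}-\eta\quad(j\ge0).$$

Then $r_0=1$. Let $J$ be the largest index with $r_J>0$. We have $(1+\delta)^J<2/\eta$, $\ln(1+\delta)\ge\delta/2$ and $\sigma\le p\rho$. Hence

$$J+1\le1+\frac{4\big(\ln(2\sqrt m)+2p\rho\big)}{\sqrt{p\varepsilon}}\le C_m\,\rho\sqrt{p/\varepsilon}.$$

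For $r\in[0,1]$ let $j\le J$ be the largest index with $r_j\ge r$. Then $r\ge r_{j+1}$, so $r_j+\eta\le(1+\delta)(r+\eta)$. It follows that

$$(r_j-r)^2\le\delta^2(r+\eta)^2\le\frac{p\varepsilon}2(r^2+\eta^2).\tag{5}$$

Let $\Gamma$ be the set of all $c\in\{r_0^2,\dots,r_J^2\}^m$ with $\max_ic_i=1$. It has at most $m(J+1)^{m-1}\le C_mN(\varepsilon)$ elements. Using Lemma 3.2, set

$$X=\{x^c:c\in\Gamma\},\qquad\Lambda=\{(\mu^c,\lambda^c):c\in\Gamma\}.$$

Suppose that this is not an $\varepsilon$-certificate, and take $a,d,\ell$ from Lemma 2.2. Define $b\in\mathbb R^m_+$ by $\ell_i=b_id_ia_i^p$, and scale $\ell$ so that $\max_ib_i=1$. By (5) there is a $c\in\Gamma$ with

$$c\ge b,\qquad(\sqrt{c_i}-\sqrt{b_i})^2\le\frac{p\varepsilon}2(b_i+\eta^2),\quad i=1,\dots,m.$$

Write $\mu=\mu^c$, $w_i=d_ih_i(x^c)$ and $W_i=w_ia_i^{p+1}$. Inequality (3) at $x^c$ and the inequality in (2) for $(\mu^c,\lambda^c)$ read

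$$\sum_{i=1}^mw_ib_ia_i^p(\mu_i-a_i)>\varepsilon\sum_{i=1}^mW_ib_i,\qquad\sum_{i=1}^mw_ic_i\mu_i^p(a_i-\mu_i)\ge0.$$

We add them and apply Lemma 3.1 to each term:

$$\varepsilon\sum_{i=1}^mW_ib_i<\sum_{i=1}^mw_i(b_ia_i^p-c_i\mu_i^p)(\mu_i-a_i)\le\frac\varepsilon2\sum_{i=1}^mW_i(b_i+\eta^2).$$

Since $1\le W_i\le e^{2\sigma+(p+1)\rho}$ and $\max_ib_i=1$, this gives the contradiction

$$1\le\sum_{i=1}^mW_ib_i<\eta^2\sum_{i=1}^mW_i\le1.$$

*Case 2: $p=1/\varepsilon$.* Now $N(\varepsilon)=(\rho/\varepsilon)^{m-1}$, and it suffices to add dual solutions to a grid as in [17]. Let $\Gamma$ consist of all $b\in[1,e^\rho]^m$ whose entries are integer powers of $1+\varepsilon$ and satisfy $\min_ib_i=1$. Then $|\Gamma|\le m(3\rho/\varepsilon)^{m-1}$.

For $b\in\Gamma$ let $x^b$ minimize $\max_i\Phi_i(x)/b_i$ over $\mathcal A$, with optimal value $\theta_b$. The convex system $f_i-\theta_bb_ih_i<0$, $i=1,\dots,m$, has no solution in $\mathcal A$. By the theorem of the alternative ([18], Theorem 21.1) there is a dual feasible pair $(\theta_bb,\lambda^b)$. Let $X$ and $\Lambda$ consist of these points and pairs.

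Let $(a,d)$ solve (2) and put $t=\min_ia_i$. Choose $b\in\Gamma$ with $tb\le a\le(1+\varepsilon)tb$. By (2) we have $a_i\ge\theta_bb_i$ for some $i$, so $\theta_b\le(1+\varepsilon)t$. Thus $\Phi(x^b)\le\theta_bb\le(1+\varepsilon)a$, and $(1+\varepsilon)a\in\mathcal I(X)$. □

In Case 1 the set $\Gamma$ depends only on $m,\rho,\sigma,\varepsilon$. The certificate therefore comes from a list of convex-concave saddle point problems that is fixed in advance and can be solved in parallel.

## 4 The number of parametrized problems and the metric entropy

We now access $(P)$ only through the problems $(P_{\mu,\lambda})$. Running a cutting plane method separately for each weight vector would cost a factor $\ln(1/\varepsilon)$. To avoid it we refine the weights dyadically and pass an ellipsoid of candidate dual solutions from each cube to its subcubes. We will see that a bounded number of cuts per subcube is enough.

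### 4.1 The algorithm

Let $\mathbb B$ be the unit ball of $\mathbb R^{2m}$. We use the shallow cut version of the ellipsoid method ([13], Section 3.3).

**Lemma 4.1** ([13]). *There is a number $q\in(0,1)$, depending only on $m$, such that for each unit vector $g$ the set $\{u\in\mathbb B:g^Tu\le\frac3{8m}\}$ lies in an ellipsoid of volume $q\operatorname{vol}\mathbb B$.*

*Proof.* Put $\gamma=\frac3{8m}$. For $t>0$ the set lies in the ellipsoid $\|u\|^2+t(g^Tu+1)(g^Tu-\gamma)\le1$. Its volume is $(1+t\gamma+O(t^2))^m(1+t)^{-1/2}\operatorname{vol}\mathbb B$. This is less than $\operatorname{vol}\mathbb B$ for small $t$, because $m\gamma<1/2$. □

Fix a finite set $\mathcal G$ of unit vectors such that every unit vector has distance at most $\frac1{8m}$ from $\mathcal G$. For each $g\in\mathcal G$ fix an ellipsoid $u_g+B_g\mathbb B$ as in Lemma 4.1.

**Trees.** Let $\Omega$ be the set of all $\omega\in[1,e^{\rho+\sigma}]^m$ whose entries are integer powers of $2$ and satisfy $\min_i\omega_i=1$. Then $|\Omega|\le C_m(\rho+\sigma)^{m-1}$.

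For each $\omega\in\Omega$ and $k\in\{1,\dots,m\}$ we work on the tree of closed dyadic subcubes of $\{r\in[0,1]^m:r_k=1\}$. A cube $Q$ of level $j\ge0$ has side length $2^{-j}$ and $2^{m-1}$ children. Its *weight vector* $c$ is given by $c_i=\max_{r\in Q}r_i^2$. Thus all $c_i$ are positive and $c_k=1$. The weight vector $c'$ of a child satisfies

$$c/4\le c'\le c,\qquad\sqrt{c_i}-\sqrt{c'_i}\le2^{-j}.\tag{6}$$

We also put

$$s_j=16m\,4^{-j},\qquad\tau_j=s_j-\varepsilon/2 .$$

**Dual vectors.** Fix $\omega$ and $k$. For $y=(\alpha,\beta)\in\mathbb R^m\times\mathbb R^m$ and $x\in\mathcal A$ let

$$[y,x]=\sum_{i=1}^m\frac{\alpha_if_i(x)-\beta_ih_i(x)}{\omega_i}.$$

This expression is linear in $y$. We call $y$ *valid* if $[y,x]\ge0$ for all $x\in\mathcal A$. For a weight vector $c$ consider the convex set

$$Y_c=\left\{(\alpha,\beta):\ \alpha_k\ge1,\ \ 0<\alpha_i\le4c_i,\ \ \tfrac12\alpha_i\le\beta_i\le2e^\rho\alpha_i,\ \ i=1,\dots,m\right\}.$$

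To $y\in Y_c$ we attach

$$\mu_i=\beta_i/\alpha_i,\qquad\lambda_i=\alpha_i/\omega_i,\qquad\varphi_i=\alpha_i/c_i\in(0,4].$$

Then $y$ is valid exactly when $(\mu,\lambda)$ is dual feasible. Finally, define the non-zero vector $L(c,y)\in\mathbb R^{2m}$ by

$$L(c,y)^Ty'=\sum_{i=1}^m\varphi_i\left(\alpha'_i-\frac{\beta'_i}{\mu_i}\right),\qquad y'=(\alpha',\beta').$$

Note that $L(c,y)^Ty=0$.

**Processing a cube.** A cube of level $j$ with weight vector $c$ receives an ellipsoid $E^{\rm in}$. A root receives the ball $9\sqrt m\,e^\rho\,\mathbb B$, which contains $Y_c$. Any other cube receives the output of its parent. Starting with $E=E^{\rm in}$, the cube is processed in rounds.

Let $E=y_0+B\mathbb B$ be the current ellipsoid. Its $4m$ *test points* are $y_0\pm\frac1{8m}Be_l$, where $e_1,\dots,e_{2m}$ is the standard basis. In one round we examine the test points $y$ in a fixed order until one of them yields a *cut*, which is a closed half-space.

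(a) If $y\notin Y_c\cap E^{\rm in}$, the cut is a half-space that contains $Y_c\cap E^{\rm in}$ and has $y$ on its boundary.

Otherwise we solve the problem $(P_{\mu,\lambda})$ attached to $y$.

(b) If $y$ is not valid, we obtain $x\in\mathcal A$ with $[y,x]<0$. We add $x$ to $X$. The cut is $\{y':[y',x]\ge[y,x]\}$.

(c) If $y$ is valid, we add $(\mu,\lambda)$ to $\Lambda$. If $\|B^TL(c,y)\|\ge8m\tau_j$, the cut is $\{y':L(c,y)^Ty'\le\tau_j\}$. If not, $y$ yields no cut.

In the coordinates $y'=y_0+Bu$ the test points have norm $\frac1{8m}$. Hence every cut lies in $\{u:\hat g^Tu\le\frac2{8m}\}$, where $\hat g$ is its outer unit normal in these coordinates. Choose $g\in\mathcal G$ with $\|g-\hat g\|\le\frac1{8m}$ and replace $(y_0,B)$ by $(y_0+Bu_g,BB_g)$. The new ellipsoid contains the intersection of $E$ with the cut, and its volume is $q\operatorname{vol}E$. This ends the round.

If no test point yields a cut, the cube is *successful*. Its output is $E$, and all its children are processed. If $K_j$ cuts have been made, the cube is *abandoned*, and its children are not processed.

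To define $K_j$, put $\theta_0=\frac1{144m}$. Let $\kappa>0$ be the volume of the convex hull of the test points divided by the volume of their ellipsoid. It depends only on $m$. We take the least positive integers with

$$q^{K_0}\operatorname{vol}\big(9\sqrt m\,e^\rho\,\mathbb B\big)<\theta_0^{2m},\qquad q^{K_j}<\kappa\,\theta_0^{2m}\quad(j\ge1).\tag{7}$$

Thus $K_0\le C_m\rho$, and $K_j\le C_m$ for $j\ge1$.

The algorithm starts with $X=\Lambda=\emptyset$, goes through all trees and cubes in a fixed order, and returns $(X,\Lambda)$.

### 4.2 Analysis of the algorithm

The following lemma shows that the test points of a successful cube remain useful for its children.

**Lemma 4.2.** *Let a cube of level $j$ with weight vector $c$ be successful with output $E$. Then $\tau_j>0$, and all test points $y$ of $E$ are valid and lie in $Y_c$. If $c'$ is the weight vector of a child, they also satisfy*

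$$L(c',y')^Ty\le68m\,s_{j+1}\qquad\text{for all }y'\in Y_{c'}\cap E.$$

*Proof.* Each test point $y$ falls under (c) and satisfies $\|B^TL(c,y)\|<8m\tau_j$. This proves the first assertions. Since $L(c,y)^Ty=0$, it also gives

$$|L(c,y)^Ty'|\le16m\,s_j\qquad\text{for all }y'\in E.$$

Let $\mu',\varphi'$ be attached to $y'\in Y_{c'}\cap E$, and put $t_i=\mu'_i/\mu_i$. By the inequality between the arithmetic and geometric means and by (6),

$$\begin{aligned}L(c,y)^Ty'+L(c',y')^Ty&=\sum_{i=1}^m\varphi_i\varphi'_i\left(c_i+c'_i-c'_it_i-\frac{c_i}{t_i}\right)\\&\le\sum_{i=1}^m\varphi_i\varphi'_i\left(\sqrt{c_i}-\sqrt{c'_i}\right)^2\le s_j.\end{aligned}$$

Hence $L(c',y')^Ty\le(1+16m)s_j\le68m\,s_{j+1}$. □

**Theorem 4.1.** *For every problem in $\mathcal P(m,\rho,\sigma)$ the algorithm returns an $\varepsilon$-certificate. It performs at most $C_mM(\varepsilon)$ rounds and solves at most $C_mM(\varepsilon)$ problems $(P_{\mu,\lambda})$.*

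*Proof.* A cube of level $j\ge1$ is processed only if $\tau_{j-1}>0$, that is, only if $4^j<128m/\varepsilon$. A tree has $2^{j(m-1)}$ cubes of level $j$, so at most $C_m\varepsilon^{-(m-1)/2}$ of its cubes are processed. Each tree therefore takes at most $C_m(\rho+\varepsilon^{-(m-1)/2})$ rounds. There are $m|\Omega|$ trees, and each round solves at most $4m$ problems. This proves the two bounds.

Suppose that the final pair $(X,\Lambda)$ is not an $\varepsilon$-certificate, and take $a,d,\ell$ from Lemma 2.2.

*Step 1: choice of a tree and a branch.* Let $\xi=\min_id_ia_i$. Since $d_ia_i\in[1,e^{\rho+\sigma}]$, there is an $\omega\in\Omega$ with

$$\hat\varphi_i:=\frac{d_ia_i}{\xi\,\omega_i}\in[1,2],\qquad i=1,\dots,m.$$

Put $b_i=\ell_i\omega_i/\hat\varphi_i$. Scale $\ell$ so that $\max_ib_i=1$, and choose $k$ with $b_k=1$. In the tree belonging to $(\omega,k)$ choose an infinite branch $Q_0\supseteq Q_1\supseteq\cdots$ of cubes containing $(\sqrt{b_1},\dots,\sqrt{b_m})^T$. Define $\hat y=(\hat\alpha,\hat\beta)$ by

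$$\hat\alpha_i=b_i\hat\varphi_i,\qquad\hat\beta_i=(1+\varepsilon)a_i\hat\alpha_i.$$

By (3) we have $[\hat y,x]>0$ for all $x\in X$. If $c$ is the weight vector of any $Q_j$, then

$$\hat\alpha_k\ge1,\qquad0\le\hat\alpha_i\le2c_i,\qquad\hat\alpha_i\le\hat\beta_i\le2e^\rho\hat\alpha_i.\tag{8}$$

*Step 2: an estimate for $\hat y$.* Let $c$ be the weight vector of $Q_j$, and let $y\in Y_c$ be a vector whose pair $(\mu,\lambda)$ belongs to $\Lambda$. We claim that

$$L(c,y)^T\hat y\le\frac{s_j}2-\frac\varepsilon2.\tag{9}$$

Put $t_i=a_i/\mu_i$. Then $L(c,y)^T\hat y=\sum_i\varphi_i\hat\varphi_ib_i\big(1-(1+\varepsilon)t_i\big)$. The inequality in (2), divided by $\xi$, reads $\sum_i\varphi_i\hat\varphi_ic_i(1-1/t_i)\ge0$. Therefore

$$L(c,y)^T\hat y\le\sum_{i=1}^m\varphi_i\hat\varphi_i\left(b_i+c_i-b_it_i-\frac{c_i}{t_i}-\varepsilon b_it_i\right).$$

For $i\ne k$ the bracket is at most $(\sqrt{c_i}-\sqrt{b_i})^2\le4^{-j}$, and $\varphi_i\hat\varphi_i\le8$. These terms contribute at most $s_j/2$.

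For $i=k$ the bracket equals $2-t_k-1/t_k-\varepsilon t_k$. It is at most $-\varepsilon/2$ if $t_k\ge1/2$, and at most $-1/2\le-\varepsilon/2$ if $t_k<1/2$. Since $\varphi_k\hat\varphi_k\ge1$, inequality (9) follows.

*Step 3: every $Q_j$ is successful, and its output contains $\hat y$.* We use induction on $j$. Let $c$ and $E^{\rm in}$ belong to $Q_j$. We have $\hat y\in E^{\rm in}$, by (8) if $j=0$ and by the induction hypothesis otherwise. Moreover $\varepsilon/2\le4s_j$. This is clear for $j=0$ and follows from $\tau_{j-1}>0$ otherwise.

There is a convex set $Z\subseteq E^{\rm in}$ with the following properties:

(i) its elements are valid and satisfy the conditions defining $Y_c$, with $16c_i$ in place of $4c_i$;

(ii) $L(c,y)^Tz\le68m\,s_j$ for all $y\in Y_c\cap E^{\rm in}$ and $z\in Z$;

(iii) $\theta_0^{2m}\operatorname{vol}Z>q^{K_j}\operatorname{vol}E^{\rm in}$.

For $j\ge1$ take the convex hull of the test points of $E^{\rm in}$, and use Lemma 4.2, (6) and (7). For $j=0$ all $c_i$ equal $1$, and we take

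$$Z=\{(\alpha,\beta):\ 1\le\alpha_i\le4,\ \tfrac12\alpha_i\le\beta_i\le\alpha_i,\ i=1,\dots,m\}.$$

Its elements are valid because $\Phi_i\ge1$. They satisfy $L(c,y)^Tz\le16m=s_0$, and $\operatorname{vol}Z\ge1$. So (i)–(iii) hold here as well.

Consider the points

$$y'=(1-\theta)\hat y+\theta z,\qquad z\in Z,\quad0<\theta\le\theta_0.$$

We check that they lie in every cut made while $Q_j$ is processed. By (8) and (i) they belong to $Y_c\cap E^{\rm in}$, since $2c_i+16\theta c_i\le4c_i$. This settles the cuts of type (a). They satisfy $[y',x]\ge0$ for all $x\in X$, which settles type (b). For a cut of type (c) at a test point $y$, (9) and (ii) give

$$L(c,y)^Ty'\le\frac{s_j}2-\frac\varepsilon2+\theta\left(\frac\varepsilon2+68m\,s_j\right)\le\frac{s_j}2-\frac\varepsilon2+72m\,\theta_0s_j=\tau_j.$$

Hence every ellipsoid that occurs for $Q_j$ contains all these points. Being closed, it contains $\hat y$. Its volume is at least $\theta_0^{2m}\operatorname{vol}Z$, so by (iii) fewer than $K_j$ cuts are made. Thus $Q_j$ is successful, and the induction is complete.

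By Lemma 4.2 it follows that $\tau_j>0$ for all $j$. This is impossible, since $\tau_j\to-\varepsilon/2$. □

The algorithm uses only the sign of the optimal value of $(P_{\mu,\lambda})$ and, when it is negative, one point with negative objective value. Apart from these subproblems it works with vectors and matrices of order $2m$, and it needs no vertex enumeration.

Because the cuts were rounded to the finite set $\mathcal G$, the algorithm also provides a short code for the upper image.

**Theorem 4.2** (Metric entropy). *For the class $\mathcal P(m,\rho,\sigma)$ we have $H(\varepsilon)\le C_mM(\varepsilon)$.*

*Proof.* We record one symbol for each round. If the round ends without a cut, the symbol says so. Otherwise it consists of the number of the test point that yields the cut, the type (a), (b) or (c) of the cut, and the chosen $g\in\mathcal G$. The alphabet depends only on $m$, and by Theorem 4.1 the resulting word has length at most $C_mM(\varepsilon)$.

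By induction over the rounds, the word determines which cubes are processed and all their ellipsoids and test points. It also determines which test points contribute to $\Lambda$: those examined without yielding a cut, and those yielding a cut of type (c). Hence the word determines $\mathcal O(\Lambda)$, without further reference to $(P)$.

So at most $2^{C_mM(\varepsilon)}$ sets $\mathcal O(\Lambda)$ occur over the whole class. For each problem we have $(1+\varepsilon)\mathcal O(\Lambda)\subseteq\mathcal U\subseteq\mathcal O(\Lambda)$, and thus $\operatorname{dist}(\mathcal U,\mathcal O(\Lambda))\le\varepsilon$. □

## 5 An example giving the lower bounds

Let $p$ be as in (4) and put $r=4m\sqrt{m\varepsilon/p}$. The interval $\left[\frac\rho2-\frac\rho{2m},\frac\rho2+\frac\rho{2m}\right]$ contains a non-empty arithmetic progression with step $r$ and at least $\rho/(mr)$ terms. Let $T$ consist of all $t\in\mathbb R^m$ such that $t_1,\dots,t_{m-1}$ belong to this progression and $\sum_it_i=m\rho/2$. Then $T\subseteq[0,\rho]^m$ and

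$$|T|\ge\gamma_mN(\varepsilon),\qquad\text{where }\gamma_m=(4m^{5/2})^{1-m}.\tag{10}$$

For a non-empty set $S\subseteq T$ let $(P_S)$ be the linear fractional problem with

$$\mathcal A_S=\Big\{x\in\mathbb R^T_+:\ \sum_{t\in T}x_t=1,\ x_t=0\text{ for }t\notin S\Big\},$$

$$f_i(x)=\sum_{t\in T}x_te^{pt_i},\qquad h_i(x)=\sum_{t\in T}x_te^{(p-1)t_i}.$$

Each ratio $\Phi_i(x)$ is a weighted mean of the numbers $e^{t_i}$, and $(p-1)\rho\le\sigma$. So $(P_S)\in\mathcal P(m,\rho,\sigma)$. Denote its upper image by $\mathcal U_S$. The vertex belonging to $t\in S$ has the objective vector $e^t:=(e^{t_1},\dots,e^{t_m})^T$.

**Lemma 5.1.** *If $t\in T$, $x\in\mathcal A_T$ and $\Phi(x)\le(1+\varepsilon)e^t$, then $x_t\ge5/6$.*

*Proof.* Put $\psi(u)=e^{(p-1)u}(e^u-1-\varepsilon)-u$. All elements of $T$ have the same coordinate sum, so

$$0\ge\sum_{i=1}^me^{-pt_i}\big(f_i(x)-(1+\varepsilon)e^{t_i}h_i(x)\big)=\sum_{t'\in T}x_{t'}\sum_{i=1}^m\psi(t'_i-t_i).\tag{11}$$

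For $u\le0$ and for $u\ge\varepsilon$ we have $\psi(u)\ge e^u-1-\varepsilon-u\ge-\varepsilon$. For $0<u<\varepsilon$ we have $e^{(p-1)u}\le3$, because $p\varepsilon\le1$, and therefore $\psi(u)\ge3(u-\varepsilon)-u$. Thus $\psi\ge-3\varepsilon$ everywhere. For $u\ge2\varepsilon$ we have the stronger estimate

$$\psi(u)\ge\big(1+(p-1)u\big)\Big(u+\frac{u^2}2-\varepsilon\Big)-u\ge\frac{pu^2}2-\varepsilon.$$

Let $t'\ne t$. The coordinates of $t'-t$ sum to zero, and one of them has absolute value at least $r$. So one of them is at least $r/m=4\sqrt{m\varepsilon/p}\ge2\varepsilon$. This gives

$$\sum_{i=1}^m\psi(t'_i-t_i)\ge8m\varepsilon-3m\varepsilon=5m\varepsilon.$$

For $t'=t$ the same sum equals $-m\varepsilon$. Now (11) yields $0\ge5(1-x_t)-x_t$. □

**Theorem 5.1** (Lower bounds). *Let $m\ge2$, $\rho\ge1$, $\sigma\ge0$ and $0<\varepsilon\le1$.*

*(1) If $X\subseteq\mathcal A_T$ satisfies $(1+\varepsilon)\mathcal U_T\subseteq\Phi(\operatorname{conv}X)+\mathbb R^m_+$, then $|X|\ge\gamma_mN(\varepsilon)$. In particular, every $\varepsilon$-certificate for $(P_T)$ has size at least $\gamma_mN(\varepsilon)$.*

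*(2) We have $H(\varepsilon/3)\ge\gamma_mN(\varepsilon)-1$.*

*(3) Consider a deterministic method whose only access to the problem is to choose pairs $(\mu,\lambda)$ and to receive some optimal solution $x$ of $(P_{\mu,\lambda})$, together with $f(x)$ and $h(x)$. Suppose that on $\mathcal P(m,\rho,\sigma)$ it always returns an upper set at distance at most $\varepsilon/3$ from $\mathcal U$. Then in the worst case it solves at least $\gamma_mN(\varepsilon)-1$ problems.*

*Proof.* (1) By Lemma 5.1, for each $t\in T$ some point of $\operatorname{conv}X$ satisfies $x_t\ge5/6$. Hence some point of $X$ does. No point of the simplex does so for two different $t$. Thus $|X|\ge|T|$, and (10) applies. The statement on certificates follows from Lemma 2.1.

(2) Let $S,S'\subseteq T$ be non-empty and $t\in S\setminus S'$. Then $e^t\in\mathcal U_S$, while $(1+\varepsilon)e^t\notin\mathcal U_{S'}$ by Lemma 5.1. Therefore

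$$\operatorname{dist}(\mathcal U_S,\mathcal U_{S'})\ge\ln(1+\varepsilon)\ge\varepsilon\ln2>\frac{2\varepsilon}3.\tag{12}$$

No upper set is within distance $\varepsilon/3$ of two of the $2^{|T|}-1$ sets $\mathcal U_S$. Hence $H(\varepsilon/3)\ge|T|-1$.

(3) We may assume $|T|\ge2$. Run the method on $(P_T)$ and answer each of the linear problems $(P_{\mu,\lambda})$ with an optimal vertex. If fewer than $|T|$ problems are solved, the vertex belonging to some $t\in T$ is never returned. All answers are then correct for $(P_{T\setminus\{t\}})$ as well. The method gives the same output for both problems, which contradicts (12). □

Combining Theorems 3.1, 4.1, 4.2 and 5.1 we arrive at the announced result.

**Theorem 5.2.** *Consider the class $\mathcal P(m,\rho,\sigma)$ with $m\ge2$, $\rho\ge1$ and $\sigma\ge0$.*

*(1) For every $\varepsilon\in(0,1]$, the worst-case size of a smallest $\varepsilon$-certificate lies between $\gamma_mN(\varepsilon)$ and $C_mN(\varepsilon)$.*

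*(2) For fixed $m,\rho,\sigma$ and $\varepsilon\to0$, each of the following has the exact order $\varepsilon^{-(m-1)/2}$:*

- *the worst-case size of a smallest $\varepsilon$-certificate;*
- *the least worst-case number of problems $(P_{\mu,\lambda})$ with which a deterministic method, with the access described in Theorem 5.1 (3), can determine the upper image up to distance $\varepsilon$;*
- *the metric entropy $H(\varepsilon)$.*
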